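\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SW}{{\rm SW}}
\newcommand{\LC}{{\rm LC}}

\begin{document}

\title{Duality changes the spectral gap of the Swendsen-Wang dynamics
by a factor $O(q)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, for the random-cluster model with integer $q\ge2$, the
spectral gaps of the Swendsen-Wang dynamics on a connected planar graph and
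on its dual differ by a factor $O(q)$. The factor depends neither on the
graph nor on the temperature, and its order in $q$ is optimal.
More generally, on every finite graph the Dirichlet forms of the
Swendsen-Wang and the loop-cluster dynamics agree up to this factor.
Hence the two algorithms have the same dynamic critical behavior, as Zhang,
Michel, El\c{c}i and Deng found numerically.
We also determine the Swendsen-Wang gap, up to the same factor, in terms of
local moves that merge two clusters.
The main ingredient is a Poincar\'e inequality for functions of the clusters
of independent percolation. It counts every pair of adjacent clusters only
once and holds with a universal constant.
\end{abstract}

\section{Introduction}

Duality is the usual route from high to low temperatures in two dimensions.
It maps the random-cluster model on a planar graph to the random-cluster
model on the dual graph, and it does the same for the heat-bath dynamics.
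The Swendsen-Wang dynamics \cite{SW,ES} has no such symmetry. The primal
chain colors the primal clusters, the dual chain colors the dual ones, and
their transition probabilities can differ by exponentially large factors.
By passing through the heat-bath dynamics, Ullrich \cite{U} showed that the
two spectral gaps nevertheless satisfy
\begin{equation}\label{eq:old}
\lambda(P_\SW)\;\le\;16\min\Bigl\{q,\frac1{1-p}\Bigr\}\,m\log(m)\;
\lambda(P^\dag_\SW)
\end{equation}
on planar graphs with $m$ edges, see also \cite{U-phd}. We know of no better
published bound for general planar graphs. It transfers rapid mixing, but it
is too weak to transfer the order of the gap. A similar loss appears in later
work. On a square with $N$ vertices, Blanca et al.\ \cite{BCPSV} obtain
mixing time $O(\log N)$ at high and $O(N\log N)$ at low temperatures.
Simulations point to a much closer relation. Zhang, Michel, El\c{c}i and
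Deng \cite{ZMED} introduced the loop-cluster dynamics, which extends the dual
chain to arbitrary graphs. At criticality, in dimensions two to five and on
the complete graph, they found its autocorrelation times to stay within a
small factor of those of Swendsen-Wang.

In this article we ask whether the ratio of the two gaps can grow with the
graph at all, and we show that it cannot.

We need some definitions. Throughout, $G=(V,E)$ is a finite graph with
$m\ge1$ edges, possibly with loops and multiple edges. The \emph{clusters} of
$A\subseteq E$ are the components of $(V,A)$, and $c(A)$ is their number. For
$p\in(0,1)$ and an integer $q\ge2$, the \emph{random-cluster measure} is
\[
\mu(A)\;=\;\mu^G_{p,q}(A)\;\propto\;
\Bigl(\frac p{1-p}\Bigr)^{|A|}q^{c(A)} .
\]
The dual parameter $p^*$ is given by $\frac{p^*}{1-p^*}=\frac{q(1-p)}p$.

Let $\Sigma(A)$ be the set of colorings $\sigma\in\Z_q^V$ that are constant
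on the clusters of $A$. From the state $A$, the \emph{Swendsen-Wang dynamics}
(SW) draws $\sigma\in\Sigma(A)$ uniformly. The new state contains each
monochromatic edge independently with probability $p$, and no other edge.

Now orient the edges, and let $\Phi(A)$ be the set of \emph{flows}
$\eta\in\Z_q^E$ that vanish outside $A$ and have divergence zero at every
vertex. The \emph{loop-cluster dynamics} (LC) draws $\eta\in\Phi(A)$
uniformly. The new state contains $\supp\eta$ and, independently, each other
edge with probability $1-p^*$. On a connected planar graph the flows are the
differences of colorings of the faces, so LC is SW for the dual model.

Both transition matrices, $P_\SW$ and $P_\LC$, are reversible with respect to
$\mu$. We write $\lambda(P)$ for the spectral gap and
$\cE_\SW(f)=\langle f,(I-P_\SW)f\rangle_\mu$ for the Dirichlet form, and
likewise $\cE_\LC$. In all statements
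\[
C_q\;:=\;1+C_0\,(q-1),
\]
where $C_0$ is the universal constant of Theorem~\ref{th:poincare} below.
Our main result is

\begin{theorem}\label{th:main}
For every finite graph, $p\in(0,1)$, integer $q\ge2$ and every function $f$
on the subsets of $E$,
\[
C_q^{-1}\,\cE_\SW(f)\;\le\;\cE_\LC(f)\;\le\;C_q\,\cE_\SW(f).
\]
In particular,
$C_q^{-1}\lambda(P_\SW)\le\lambda(P_\LC)\le C_q\,\lambda(P_\SW)$.
\end{theorem}

No factor smaller than $q$ holds for all $p$. Indeed, a single edge has
$\lambda(P_\LC)=1$ and $\lambda(P_\SW)=1-p+p/q$.
The next corollary replaces \eqref{eq:old} and covers other surfaces as well.

\begin{corollary}\label{coro:dual}
Let $G$ be a connected graph, cellularly embedded in a closed orientable
surface of genus $\mathfrak g$. Let $P^\dag_\SW$ be the Swendsen-Wang
dynamics on the dual graph with parameters $p^*$ and $q$. Then
\[
\bigl(q^{2\mathfrak g}C_q\bigr)^{-1}\;\le\;
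\frac{\lambda(P_\SW)}{\lambda(P^\dag_\SW)}\;\le\;q^{2\mathfrak g}C_q .
\]
For planar graphs the factor is $C_q$.
\end{corollary}

The quantity measured in \cite{ZMED} is the ratio of the integrated
autocorrelation times $\tau_{\rm int}$ (see Section~\ref{sec:gap}). It is
bounded for all observables at once.

\begin{corollary}\label{coro:auto}
In the setting of Theorem~\ref{th:main}, every non-constant $f$ satisfies
\[
(2C_q)^{-1}\;\le\;\frac{\tau_{\rm int}(P_\LC,f)}{\tau_{\rm int}(P_\SW,f)}
\;\le\;2C_q .
\]
\end{corollary}

The single-bond dynamics of \cite{U} determines the gap of SW only up to a
power of $m$. Our proof shows which local quantity determines it up to a
constant. A \emph{parallel class} of $A$ is the set of all edges between two
given adjacent clusters. We call $h$ a \emph{cluster function} if $h(A)$
depends only on the partition of $V$ into clusters, and we then put
\[
Dh(A)\;:=\;\sum_{J\text{ parallel class of }A}\bigl(h(A\cup J)-h(A)\bigr)^2 .
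\]
If the term of $J$ were weighted by $|J|$, the $\mu$-expectation would be
$qm/p$ times the single-bond Dirichlet form of $h$. Dropping these weights
gives the right quantity for SW.

\begin{theorem}\label{th:local}
In the setting of Theorem~\ref{th:main}, suppose that some edge is not a
loop. Let $\lambda_{\rm cl}$ be the minimum of $\E_\mu[Dh]/\Var_\mu(h)$ over
all non-constant cluster functions $h$. Then
\[
\max\Bigl\{1,\frac1{C_0\lambda_{\rm cl}}\Bigr\}\;\le\;\lambda(P_\SW)^{-1}
\;\le\;1+\frac{q-1}{\lambda_{\rm cl}} .
\]
The two bounds differ by a factor of at most $C_q$.
\end{theorem}

All of this rests on an inequality for independent percolation, which we
also need in a dual form. The edges that lie on a cycle of $A$ fall into
\emph{series classes}, two edges being equivalent if they lie on exactly the
same cycles of $A$. We call $h$ a \emph{cycle function} if $h(A)$ depends
only on the family of cycles contained in $A$, and we then put
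\[
D^\dag h(A)\;:=\;\sum_{J\text{ series class of }A}
\bigl(h(A\setminus J)-h(A)\bigr)^2 .
\]

\begin{theorem}\label{th:poincare}
There is a universal constant $C_0$ with the following property. Let $G$ be a
finite graph and $\rho$ a product measure on the subsets of $E$, with
arbitrary edge probabilities. Then
\begin{itemize}
\item[(i)] $\Var_\rho(h)\le C_0\,\E_\rho[Dh]$ for every cluster function $h$,
\item[(ii)] $\Var_\rho(h)\le C_0\,\E_\rho[D^\dag h]$ for every cycle
function $h$.
\end{itemize}
\end{theorem}

The Efron--Stein inequality gives these bounds only with the weights $|J|$.
Two consequences may be of independent interest.

\begin{corollary}\label{coro:perc}
Let $A$ have a product law $\rho$ on a finite graph.
\begin{itemize}
\item[(i)] If $\sigma$ is uniform on $\Sigma(A)$ given $A$, then
$\Var\bigl(\E[f(A)\mid\sigma]\bigr)\le(1-C_q^{-1})\Var_\rho(f)$ for every $f$.
\item[(ii)] If $N$ is the number of clusters that meet a given non-empty set
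of vertices, then $\rho(N=1)\,\rho(N\ge2)\le C_0\,\rho(N=2)$.
\end{itemize}
\end{corollary}

Part (i) concerns H\"aggstr\"om's divide-and-color model \cite{Hag}. It says
that the colors leave a fixed fraction of the variance of every observable
unexplained. Part (ii) is related to the theorem of Gladkov and Zimin
\cite{GZ} that bond percolation cannot approximate a random hyperedge.

The proof of Theorem~\ref{th:poincare} has two parts. First we bound a moment
of order larger than two of the class sizes. This uses the fluctuation method
of Aizenman, Kesten and Newman \cite{AKN}, in the ghost-field form of
Hutchcroft \cite{Hut}. It also uses iterated random restrictions, an idea
from the study of Boolean formulas \cite{Sub,Has}. Then we reveal the edges
one by one, always choosing the edge with the \emph{smallest} effect on the
conditional mean of $h$. This order turns the moment bound into a variance
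bound without any loss in $m$.

Section~\ref{sec:gap} collects facts about Dirichlet forms, and
Section~\ref{sec:alg} puts the two algorithms into a common form.
Theorem~\ref{th:poincare} is proved in Section~\ref{sec:poincare}, and the
other results are derived from it in Section~\ref{sec:main}.

\section{Spectral gap and Dirichlet forms}\label{sec:gap}

Let $P$ be an ergodic transition matrix that is self-adjoint and positive
semidefinite on $L_2(\mu)$, and let $\cE_P(f)=\langle f,(I-P)f\rangle_\mu$.
Its spectral gap is
\begin{equation}\label{eq:gap}
\lambda(P)\;=\;\min_{f\text{ non-constant}}\frac{\cE_P(f)}{\Var_\mu(f)},
\end{equation}
see e.g.\ \cite{LPW}. If a non-constant $f$ is normalized to have mean zero
and variance one, its \emph{integrated autocorrelation time} is
\[
\tau_{\rm int}(P,f)\;:=\;\frac12+\sum_{t\ge1}\langle f,P^tf\rangle_\mu
\;=\;\langle f,(I-P)^{-1}f\rangle_\mu-\frac12 ,
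\]
where the inverse is taken on the functions of mean zero.

\begin{lemma}\label{lemma:compare}
Let $P$ and $Q$ be two such matrices with $\cE_P\le a\,\cE_Q$. Then
$\lambda(P)\le a\,\lambda(Q)$ and
$\tau_{\rm int}(Q,f)\le2a\,\tau_{\rm int}(P,f)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:gap}. Inversion reverses the order of
positive definite operators, so
$\tau_{\rm int}(Q,f)+\frac12\le a\,(\tau_{\rm int}(P,f)+\frac12)$.
Finally, $\tau_{\rm int}(P,f)\ge\frac12$ because $P$ is positive
semidefinite.
\end{proof}

\section{Joint representation of the algorithms}\label{sec:alg}

Consider the probability measures
\begin{align*}
\nu(\sigma,A)&\;\propto\;\Bigl(\frac p{1-p}\Bigr)^{|A|}
\ind\bigl(\sigma\in\Sigma(A)\bigr),\\
\nu^\dag(\eta,A)&\;\propto\;\Bigl(\frac p{q(1-p)}\Bigr)^{|A|}
\ind\bigl(\eta\in\Phi(A)\bigr).
\end{align*}
The first is due to Edwards and Sokal \cite{ES}. The second is from
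\cite{ZMED}; for $q=2$ see also \cite{GJ}. Since
\begin{equation}\label{eq:count}
|\Sigma(A)|=q^{c(A)}\qquad\text{and}\qquad|\Phi(A)|=q^{|A|-|V|+c(A)},
\end{equation}
the set $A$ has law $\mu$ under both. Their conditional distributions are the
two half-steps of SW and of LC, respectively. In particular, the law of $A$
given $\sigma$, or given $\eta$, is a product measure.

We have $P_\SW f=\E_\nu\bigl[\,\E_\nu[f\mid\sigma]\mid A\bigr]$, and
similarly for $P_\LC$. So both operators are self-adjoint and positive
semidefinite, and
\begin{equation}\label{eq:forms}
\cE_\SW(f)=\E_\nu\bigl[\Var_\nu(f\mid\sigma)\bigr],\qquad
\cE_\LC(f)=\E_{\nu^\dag}\bigl[\Var_{\nu^\dag}(f\mid\eta)\bigr].
\end{equation}
Both chains are ergodic, because a constant coloring and the zero flow can
always be drawn.

The next lemma explains why classes should be counted without weights. We
write $\Var_S(g)$ for the variance of $g$ under the uniform measure on $S$.

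\begin{lemma}\label{lemma:bessel}
\begin{itemize}
\item[(i)] Let $g$ be a function of colorings and $h(A)$ its mean over
$\Sigma(A)$. Then $h$ is a cluster function and
$Dh(A)\le(q-1)\Var_{\Sigma(A)}(g)$.
\item[(ii)] Let $g$ be a function of flows and $h(A)$ its mean over
$\Phi(A)$. Then $h$ is a cycle function and
$D^\dag h(A)\le(q-1)\Var_{\Phi(A)}(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\Sigma(A)$ depends only on the partition into clusters. Adding
one parallel class lowers $c(A)$ by one, and adding two different ones lowers
it by two. By \eqref{eq:count}, the events $\Sigma(A\cup J)$ therefore have
probability $1/q$ and are pairwise independent under the uniform measure on
$\Sigma(A)$. So the functions
\[
\chi_J\;=\;\frac{q\,\ind_{\Sigma(A\cup J)}-1}{\sqrt{q-1}}
\]
are orthonormal and have mean zero. Since
$h(A\cup J)-h(A)=\sqrt{q-1}\,\langle g,\chi_J\rangle$, the claim is Bessel's
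inequality.

(ii) The group $\Phi(A)$ is generated by the flows along cycles of $A$. Hence
$h$ is a cycle function, and $\Phi(A\setminus J)=\Phi(A\setminus e)$ for every
edge $e$ of a series class $J$. If $e$ and $e'$ belong to different series
classes, some cycle of $A$ contains exactly one of them, and so
$c(A\setminus\{e,e'\})=c(A)$. By \eqref{eq:count}, the events
$\Phi(A\setminus J)$ again have probability $1/q$ and are pairwise
independent. We conclude as in (i).
\end{proof}

\section{Proof of Theorem~\ref{th:poincare}}\label{sec:poincare}

This section deals only with independent percolation, and $p$ denotes its
parameter. The letter $C$ stands for universal constants that may change from
line to line.

\subsection{Technical lemmas}

For $F,A\subseteq E$ let $G[F;A]$ be the minor with edge set $F$ that results
from contracting $A\setminus F$ and deleting the other edges outside $F$. Its
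vertices are the clusters of $A\setminus F$. We ignore isolated vertices when
we describe the shape of a minor.

Two edges belong to the same \emph{block} if they are equal or lie on a
common cycle. A block with one edge is a loop or a bridge. A block with two
edges is a \emph{digon}, i.e.\ a cycle of length two. We call all other
blocks \emph{large} and write $b(G)$ for the number of edges in large blocks.
The cycles of $G[F;A]$ are the minimal non-empty sets $Z\cap F$, where
$Z\subseteq F\cup A$ is a cycle of $G$. Hence each block of a minor lies in a
block of $G$, and the blocks of a minor can be determined in each block of
$G$ separately.

Let $(U_e)_{e\in E}$ be independent and uniform on $[0,1]$, and let
$A_p=\{e:U_e\le p\}$ be the set of \emph{open} edges. For $\eps\in(0,1]$ put
$p_\pm=(1\pm\eps)/2$ and define the random minor
\[
G_\eps\;:=\;G[A_{p_+}\setminus A_{p_-};A_{p_-}].
\]
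Our first goal is to bound $\E\,b(G_\eps)$.

Write $\nabla_ef(A)=f(A\cup e)-f(A\setminus e)$, and let $\nabla_F$ be the
product of the $\nabla_e$ with $e\in F$. The value $\nabla_Fc(A)$ depends only
on $G[F;A]$. For $|F|\ge2$ it vanishes if this minor has a loop or a bridge.
Checking the remaining graphs gives the following.
\begin{itemize}
\item For $|F|=2$, the value is $1$ for a digon and $0$ otherwise.
\item For $|F|=3$, it is $1$ for a triangle, $-1$ for three parallel edges
(between two distinct vertices), and $0$ otherwise.
\end{itemize}
Let $\Delta_G(p)$ and $\Theta_G(p)$ be the expected numbers of sets $F$ for
which $G[F;A_p]$ is a triangle and consists of three parallel edges,
respectively. Applying Russo's formula three times gives
\begin{equation}\label{eq:third}
\frac{d^3}{dp^3}\,\E\,c(A_p)\;=\;6\bigl(\Delta_G(p)-\Theta_G(p)\bigr).
\end{equation}

\begin{lemma}\label{lemma:triples}
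For every graph $G$ and $\eps\in(0,1]$,
\[
\E\,b(G_\eps)\;\le\;6\eps^2\int_{p_-}^{p_+}
\bigl(\Delta_G(p)+\Theta_G(p)\bigr)\,dp .
\]
\end{lemma}

\begin{proof}
Let $I=(p_-,p_+]$, and let $e$ lie in a large block of $G_\eps$. Then
$U_e\in I$, and the ends of $e$ are connected in $A_{p_+}\setminus e$ but not
in $A_{p_-}$. Let $e'$ be the edge whose insertion first connects them in
$A_p\setminus e$. Then $U_{e'}\in I$, and $X(p):=\nabla_{\{e,e'\}}c(A_p)$
equals one at $p=U_{e'}$.

Suppose that $X(p_-)=X(p_+)=1$. Then $\{e,e'\}$ is a digon of $G_\eps$ whose
two vertices are not connected by the other edges of $G_\eps$. So it is a
block, contrary to the choice of $e$. Therefore $X$ jumps at the label
$U_{e''}\in I$ of a third edge, which means that
$\nabla_{\{e,e',e''\}}c(A_{U_{e''}})\neq0$.

For fixed $p$, the variable $\nabla_{\{e,e',e''\}}c(A_p)$ is independent of
the labels of these three edges. Hence a given ordered triple arises with
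probability at most
$\eps^2\int_I\P\bigl(\nabla_{\{e,e',e''\}}c(A_p)\ne0\bigr)\,dp$.
Now sum over all triples.
\end{proof}

To estimate $\Delta$ and $\Theta$ we use the fluctuation of a cluster, as in
\cite{AKN,Hut}. We may assume that $G$ has no isolated vertices. The
\emph{volume} $v(K)\ge1$ of a cluster $K$ is the number of half-edges at its
vertices, so the volumes sum to $2m$. If $K$ touches $k_1$ open and $k_0$
closed edges, put
\[
z(K)\;=\;(1-p)\,k_1-p\,k_0 .
\]
Note that $k_0+k_1\le v(K)$. A given connected subgraph $K$ is a cluster of
$A_p$ with probability $w=p^{k_1}(1-p)^{k_0}$. The first derivative of
$\log w$ in $p$ is $z/(p(1-p))$. For $p\in[\frac14,\frac34]$ the next two are
bounded in absolute value by $Cv$, so that
\begin{equation}\label{eq:w}
|w'|\le Cw\,|z|,\qquad|w'''|\le Cw\,\bigl(|z|^3+v^{3/2}\bigr).
\end{equation}

Let $K_x$ be the cluster of the half-edge $x$. We can explore it by
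revealing, one at a time, the edges that touch the part found so far. This
exhibits $z(K_x)$ as the value at time $k_0+k_1$ of a random walk with
independent centered steps bounded by one. By Doob's inequality,
$\E\bigl[|z(K_x)|^i\,\ind(v(K_x)<2n)\bigr]\le Cn^{i/2}$ for $i\in\{2,3\}$.
Summing over $x$ and dividing by $n$ gives
\begin{equation}\label{eq:fluct}
\E\sum_{K:\;n\le v(K)<2n}|z(K)|^i\;\le\;Cm\,n^{i/2-1},
\qquad i\in\{2,3\},\ n\ge1 .
\end{equation}

Now fix $s\ge1$. Give the half-edges independent exponential labels $\zeta_x$
of mean one, independent of the $U_e$. A vertex or a cluster is \emph{green}
if one of its half-edges has $\zeta_x\le1/s$. Thus a cluster $K$ fails to be
green with probability $e^{-v(K)/s}$. Let $\widehat G$ arise from $G$ by
adding a new vertex and identifying all green vertices with it. We write
$\widehat\Delta$ and $\widehat\Theta$ for the averages of
$\Delta_{\widehat G}$ and $\Theta_{\widehat G}$ over the labels $\zeta$.

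\begin{lemma}\label{lemma:wired}
For $p\in[\frac14,\frac34]$ and $s\ge1$ we have
$\widehat\Delta(p)+\widehat\Theta(p)\le Cm\sqrt s$.
\end{lemma}

\begin{proof}
By \eqref{eq:fluct} with $n=2^j$,
\begin{equation}\label{eq:R}
R:=\E\sum_{K\text{ not green}}\bigl(|z(K)|^3+v(K)^{3/2}\bigr)
\le Cm\sum_{j\ge0}2^{j/2}e^{-2^j/s}\le Cm\sqrt s .
\end{equation}
The expected number of clusters in $\widehat G$ is $1+\E\sum_Ke^{-v(K)/s}$,
where $K$ runs over the clusters in $G$. So \eqref{eq:third} and \eqref{eq:w}
give $|\widehat\Delta-\widehat\Theta|\le CR$. It remains to show that
$\widehat\Theta\le CR$.

Order the clusters in $G$ by their smallest label $\zeta_x$, so that the
green ones come first. Let $d(K)$ be the number of edges between $K$ and
earlier clusters. Three closed edges are parallel in their minor exactly if
they lie in one parallel class. Assigning each parallel class $J$ of $A_p$ in
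$\widehat G$ to its later end, we get
\[
(1-p)^3\,\widehat\Theta(p)\;=\;\E\sum_J\binom{|J|}3
\;\le\;\E\sum_{K\text{ not green}}d(K)^3 .
\]

Condition on $\zeta$ and go through the half-edges in increasing order of
their labels. At $x$, explore $K_x$ unless it has been found before, and do
not reveal any edge twice. Let $n_x$ be the number of edges revealed at $x$,
and let $z_x$ be the sum of $\ind(e\in A_p)-p$ over these edges. This is the
final value of a martingale whose squared increments sum to at most $n_x$.
Burkholder's square function inequality \cite{Bur} gives
$\E|z_x|^3\le C\,\E\,n_x^{3/2}$.

If $x$ carries the smallest label of its cluster $K$, then $n_x\le v(K)$ and
$z_x=z(K)+p\,d(K)$, because the edges to earlier clusters are closed.
Otherwise $n_x=z_x=0$. Summing over the $x$ with $\zeta_x>1/s$ yields
\[
\E\sum_{K\text{ not green}}|z(K)+p\,d(K)|^3\;\le\;CR .
\]
By the definition of $R$, this implies
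$\E\sum_{K\text{ not green}}d(K)^3\le CR$.
\end{proof}

Next we control what is lost by identifying the green vertices. Call $F$ a
\emph{green path} if $G[F;A_p]$ is a path whose two (distinct) end vertices
are green and whose inner vertices are not. Let $Y_i(p)$ be the expected
number of green paths with $i$ edges. The bound $Y_1\le Cm/\sqrt s$ is the
two-ghost inequality of \cite{Hut}. We follow its proof and observe that the
constant can be made small by choosing $s$ according to the graph.

\begin{lemma}\label{lemma:green}
For every $\delta\in(0,\frac12]$ there is $s_0(\delta)<\infty$ with the
following property. For every graph there is $s\in[1,s_0(\delta)]$ such that
\[
Y_1(p)\le\frac{\delta^2m}{\sqrt s}\quad\text{and}\quad Y_2(p)\le C\delta m
\qquad\text{whenever }|2p-1|\le\frac1{2\sqrt s}.
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Opening $e$ lowers the number of green clusters, by one, exactly if $\{e\}$
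is a green path. By Russo's formula and \eqref{eq:w},
\[
Y_1(p)=-\frac d{dp}\,\E\sum_K\bigl(1-e^{-v(K)/s}\bigr)
\le C\,\E\sum_K|z(K)|\min\Bigl\{1,\frac{v(K)}s\Bigr\}.
\]
Let $\theta_j(p)$ be the average over $x$ of $\P(2^j\le v(K_x)<2^{j+1})$, so
that $\sum_{j\ge0}\theta_j(p)=1$. The expected number of clusters with volume
in this range is at most $2m\,2^{-j}\theta_j(p)$. For $s=2^k$, the
Cauchy--Schwarz inequality and \eqref{eq:fluct} with $i=2$ give
\begin{equation}\label{eq:Y1}
\frac{\sqrt s}m\,Y_1(p)\;\le\;C\sum_{j\ge0}2^{-|j-k|/2}\sqrt{\theta_j(p)} .
\end{equation}
Choose $\ell=\ell(\delta)$ so that the terms with $|j-k|>\ell$ contribute at
most $\delta^2/2$ to the right side.

For $j\le k+\ell$, the event $2^j\le v(K_x)<2^{j+1}$ is decided by the first
$n=2^{\ell+1}s$ coin tosses of the exploration. The likelihood ratio of $n$
tosses with bias $p$ against $n$ fair tosses has second moment
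$(1+(2p-1)^2)^n\le\exp(2^{\ell+1})$. By the Cauchy--Schwarz and Jensen
inequalities,
\[
\theta_j(p)\;\le\;\exp(2^\ell)\,\sqrt{\theta_j(1/2)} .
\]
Since the $\theta_j(1/2)$ sum to one, for every $k^*$ there is
$k\in\{1,\dots,k^*\}$ with
$\sum_{|j-k|\le\ell}\theta_j(1/2)\le(2\ell+1)/k^*$. If $k^*=k^*(\delta)$ is
large enough, the remaining terms in \eqref{eq:Y1} also contribute at most
$\delta^2/2$ for this $k$. This proves the first bound, with $s_0=2^{k^*}$.

For the second, let $N_e$ be the number of open edges $e'\ne e$ such that
$\{e,e'\}$ is a green path. Then $\sum_e\E N_e=2pY_2$. An edge $e'$ is counted
exactly if $\{e\}$ is a green path and, in $A_p\setminus e$, the edge $e'$
separates one end of $e$ from all green vertices of its cluster.

If two edges $e',e''$ are counted, then $\{e,e',e''\}$ is a green path. This
is clear if they lie on different sides of $e$. If they lie on the same side,
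they cut that cluster into three consecutive pieces, of which the first
contains the end of $e$ and only the last is green. Hence
$\sum_e\E[N_e(N_e-1)]\le6Y_3$, and the Cauchy--Schwarz inequality gives
\[
2pY_2\;\le\;Y_1+\sum_e\E\,(N_e-1)_+\;\le\;Y_1+\sqrt{6Y_1Y_3}.
\]
A green path with three edges becomes a triangle in $\widehat G$. So
$Y_3\le\widehat\Delta\le Cm\sqrt s$ by Lemma~\ref{lemma:wired}, and
$Y_2\le C\delta m$ follows.
\end{proof}

We can now show that the large blocks shrink faster than $\eps^2$.

\begin{lemma}\label{lemma:shrink}
There are universal constants $\gamma>0$ and $C$ such that
$\E\,b(G_\eps)\le C\eps^{2+\gamma}m$ for all graphs and all $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
We first gain a factor $\frac12$ at one scale. Let $\delta\le\frac12$, take
$s$ from Lemma~\ref{lemma:green}, and put $\eps=\delta/\sqrt s$. The graph
$\widehat G_\eps$ arises from $G_\eps$ by identifying its green vertices.

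Let $e$ lie in a large block of $G_\eps$ but not of $\widehat G_\eps$.
Identifying vertices creates no bridges, so there are two cases. If $e$ is a
loop of $\widehat G_\eps$, then $\{e\}$ is a green path at $p_-$. Otherwise
its block in $\widehat G_\eps$ is a digon $\{e,e'\}$, and in $G_\eps$ this
pair is a green path or a digon. It cannot be a digon. For then its ends
would be connected in $G_\eps$ without using $e$ and $e'$, because its block
is large, and the same would hold in $\widehat G_\eps$. Therefore
\[
\E\,b(G_\eps)\;\le\;\E\,b(\widehat G_\eps)+\eps\,Y_1(p_-)+2\eps^2\,Y_2(p_-).
\]
By Lemmas~\ref{lemma:triples} and \ref{lemma:wired}, the first term is at most
$C\eps^3m\sqrt s=C\delta\eps^2m$. By Lemma~\ref{lemma:green}, so are the other
two. We fix $\delta$ small enough and put
$\eps_0=\delta/\sqrt{s_0(\delta)}$. Then every graph $G$ has a number
$\eps_G\in[\eps_0,\frac12]$ with
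\begin{equation}\label{eq:onestep}
\E\,b(G_{\eps_G})\;\le\;\tfrac12\,\eps_G^2\,m\;\le\;\eps_G^{2+\gamma}\,m,
\end{equation}
where $\gamma$ is defined by $\eps_0^\gamma=\frac12$.

We claim that $\E\,b(G_\eps)\le(\eps/\eps_0)^{2+\gamma}m$ for all graphs and
all $\eps\ge2^{-i}\eps_0$, and use induction on $i$. For $\eps\ge\eps_0$ this
is trivial. Let $2^{-i-1}\eps_0\le\eps<\eps_0$, and put $H=G_{\eps_G}$ and
$\eps'=\eps/\eps_G\in[2\eps,1)$. Given $H$, the labels of its edges are
independent and uniform on the interval of length $\eps_G$ centered at
$\frac12$. So $G_\eps$ has the conditional law of $H_{\eps'}$. Large blocks of
$H_{\eps'}$ come only from large blocks of $H$. The induction hypothesis,
applied to the union of the latter, gives
\[
\E[b(G_\eps)\mid H]\;\le\;(\eps'/\eps_0)^{2+\gamma}\,b(H).
\]
Taking expectations and using \eqref{eq:onestep} completes the induction.
\end{proof}

\begin{corollary}\label{coro:moment}
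There are universal constants $t>2$ and $C_1$ with the following property.
Let $F\subseteq E$, and let $A$ be fixed outside $F$ and uniformly random on
$F$. Then
\[
\E\sum_J|J\cap F|^t\;\le\;C_1|F|,
\]
where $J$ runs over the parallel classes, or over the series classes, of $A$.
\end{corollary}

\begin{proof}
The graph $H=G[F;A]$ is deterministic. Realize $A\cap F$ as the set $A_{1/2}$
in $H$. Each edge of $F$ belongs to $H_\eps$ with probability $\eps$,
independently of the other edges and of $A$.

Two edges $e,e'$ of the same class, of either kind, satisfy
$\nabla_{\{e,e'\}}c(A)=1$. If both belong to $H_\eps$, they form a digon in a
minor of $H_\eps$, and so they lie in one block of $H_\eps$. Thus a class with
three edges in $H_\eps$ contributes to $b(H_\eps)$. If $|J\cap F|\ge k\ge3$ and
$\eps=1/k$, this happens with probability at least
$\binom k3k^{-3}(1-\frac1k)^{k-3}\ge\frac1{81}$. The classes are disjoint, so
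Lemma~\ref{lemma:shrink} gives
\[
\E\,\#\{J:|J\cap F|\ge k\}\;\le\;Ck^{-2-\gamma}|F| .
\]
For $k\in\{1,2\}$ this bound is trivial. The claim follows with
$t=2+\gamma/2$.
\end{proof}

\subsection{Proof}

We treat both parts of Theorem~\ref{th:poincare} together. In case (i), $J$
runs over the parallel classes and $\varphi_J=|h(A\cup J)-h(A)|$. In case
(ii), it runs over the series classes and
$\varphi_J=|h(A\setminus J)-h(A)|$.

Assume first that all edge probabilities equal $\frac12$. Reveal the edges one
at a time. Let $\cF_i$ be the $\sigma$-field generated by the first $i$ steps,
and let $F_i$ be the set of edges still hidden. In the next step, reveal an
edge that attains
\[
\alpha_i\;:=\;\min_{e\in F_i}\bigl|\E[\nabla_eh\mid\cF_i]\bigr| ,
\]
breaking ties by a fixed order. The martingale $\E[h\mid\cF_i]$ then moves by
$\pm\alpha_i/2$. Therefore
\begin{equation}\label{eq:layer}
\Var(h)=\frac14\,\E\sum_{i=0}^{m-1}\alpha_i^2
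=\frac12\int_0^\infty u\;\E\,\#\{i:\alpha_i>u\}\,du .
\end{equation}

Fix $u>0$. Let $T$ be the first $i$ with $\alpha_i>u$, and $T=m$ if there is
none. This is a stopping time, and
\[
\#\{i:\alpha_i>u\}\;\le\;n:=|F_T| .
\]
By the choice of the order, \emph{every} $e\in F_T$ satisfies
$|\E[\nabla_eh\mid\cF_T]|>u$. Given $\cF_T$, the set $A$ is uniformly random
on $F_T$.

The function $\nabla_eh$ does not depend on the state of $e$. Suppose that $e$
is closed in case (i), or open in case (ii), which has probability $\frac12$.
Then $|\nabla_eh|=\varphi_J$ if $e$ lies in the class $J$, and $\nabla_eh=0$ if
$e$ lies in no class. Summing over $e\in F_T$, we obtain
\[
un\;\le\;2\,\E\Bigl[\sum_J|J\cap F_T|\,\varphi_J\Bigm|\cF_T\Bigr].
\]
The classes with $\varphi_J\le u/4$ contribute at most $un/2$ to the right
side. For the others we use H\"older's inequality, with the exponent $t$ of
Corollary~\ref{coro:moment} and its conjugate $r=t/(t-1)<2$. This gives
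\[
\frac{un}4\;\le\;(C_1n)^{1/t}\;
\E\Bigl[\sum_J\varphi_J^{\,r}\,\ind(4\varphi_J>u)\Bigm|\cF_T\Bigr]^{1/r}.
\]
Solving for $n$ and taking expectations,
\[
\E\,n\;\le\;C_1^{r-1}\Bigl(\frac4u\Bigr)^{r}\,
\E\sum_J\varphi_J^{\,r}\,\ind(4\varphi_J>u).
\]
We insert this into \eqref{eq:layer}. Because $r<2$, the integral converges at
zero, and
\[
\Var(h)\;\le\;\frac{4^rC_1^{r-1}}2\,
\E\sum_J\varphi_J^{\,r}\int_0^{4\varphi_J}u^{1-r}\,du
\;=\;\frac{8\,C_1^{r-1}}{2-r}\;\E\sum_J\varphi_J^2 .
\]
This is the claim, with $C_0=8C_1^{r-1}/(2-r)$.

Now consider general edge probabilities $p_e$. By continuity we may assume
that they are dyadic rationals in $(0,1)$. If $p_e\ne\frac12$, then
$p_e=\frac12p'$ or $1-p_e=\frac12(1-p')$, where $p'$ has one binary digit
fewer. Replace $e$ by two edges with probabilities $\frac12$ and $p'$, in
series in the first case and in parallel in the second. A configuration $A'$
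on the new graph defines $A$ by declaring $e$ open if both new edges are open
in the first case, and if at least one is open in the second. Then $A$ has law
$\rho$. The clusters of $A'$ determine those of $A$, and likewise the cycles.
So $h'(A'):=h(A)$ is a function of the same kind as $h$.

We check that $Dh'(A')\le Dh(A)$ in case (i) and
$D^\dag h'(A')\le D^\dag h(A)$ in case (ii). A non-zero term on the left comes
from an edge $a'$ whose switch also switches an edge $a$ in a class of $A$,
and it equals the term of that class. In case (i), $a'$ joins the two clusters
of $A'$ that contain the ends of $a$. In case (ii), the cycles of $A'$ through
$a'$ are exactly the lifts of the cycles of $A$ through $a$. In both cases the
class of $a$ determines the class of $a'$, so no term on the right is used
twice.

Hence the inequality for the new graph implies the one for $G$. After finitely
many replacements all probabilities equal $\frac12$. \qed

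\begin{remark}
The statement makes sense for any matroid, but it is false in that generality.
In the uniform matroid of rank $k$ on $2k$ elements, with probabilities
$\frac12$, let $h$ indicate that $A$ is spanning. Then $\Var(h)\to\frac14$,
whereas $\E[Dh]=\P(|A|=k-1)\to0$.
\end{remark}

\section{Proof of Theorems \ref{th:main} and \ref{th:local}}\label{sec:main}

\subsection{Comparison of the dynamics}

For functions $f$ of edge sets and $g$ of colorings, let $\psi(A)$ be the mean
of $(f(A)-g(\sigma))^2$ over $\sigma\in\Sigma(A)$. If $g$ is a function of
flows, define $\psi$ in the same way with $\Phi(A)$. Note that $\psi$ does not
involve a measure on edge sets.

\begin{lemma}\label{lemma:key}
In both cases, $\Var_\rho(f)\le C_q\,\E_\rho[\psi]$ for every product
measure $\rho$.
\end{lemma}

\begin{proof}
Let $h(A)$ and $W(A)$ be the mean and the variance of $g$ over $\Sigma(A)$,
respectively $\Phi(A)$. Then $\psi=(f-h)^2+W$. By Theorem~\ref{th:poincare} and
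Lemma~\ref{lemma:bessel}, $\Var_\rho(h)\le C_0(q-1)\,\E_\rho[W]$. The triangle
and Cauchy--Schwarz inequalities give
\[
\sqrt{\Var_\rho(f)}\le\sqrt{\E_\rho(f-h)^2}+\sqrt{C_0(q-1)\,\E_\rho[W]}
\le\sqrt{C_q\,\E_\rho[\psi]} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{coro:auto}]
Choose $g(\sigma)=\E_\nu[f\mid\sigma]$, so that $\E_\mu[\psi]=\cE_\SW(f)$ by
\eqref{eq:forms}. Apply Lemma~\ref{lemma:key} to the product measures
$\rho=\nu^\dag(\,\cdot\mid\eta)$ and average over $\eta$. These measures
average to $\mu$, so
\[
\cE_\LC(f)\;\le\;C_q\,\E_\mu[\psi]\;=\;C_q\,\cE_\SW(f).
\]
For the converse, choose $g(\eta)=\E_{\nu^\dag}[f\mid\eta]$ and
$\rho=\nu(\,\cdot\mid\sigma)$. Lemma~\ref{lemma:compare} gives the statements
on gaps and autocorrelation times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $h$ be a cluster function. Applying Theorem~\ref{th:poincare} to
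$\nu(\,\cdot\mid\sigma)$ and averaging gives $\cE_\SW(h)\le C_0\,\E_\mu[Dh]$.
Hence $\lambda(P_\SW)\le C_0\lambda_{\rm cl}$. Also $\lambda(P_\SW)\le1$, which
proves the lower bound.

For the upper bound we may assume that $\xi:=1-\lambda(P_\SW)$ is positive.
Let $h$ be an eigenfunction for $\xi$ with mean zero and variance one, and put
$g=\xi^{-1}\E_\nu[h\mid\sigma]$. The mean of $g$ over $\Sigma(A)$ is
$\xi^{-1}P_\SW h(A)=h(A)$, and $\E_\nu[g^2]=1/\xi$. By
Lemma~\ref{lemma:bessel}, $h$ is a cluster function and
\[
\lambda_{\rm cl}\;\le\;\E_\mu[Dh]\;\le\;(q-1)\Bigl(\frac1\xi-1\Bigr)
\;=\;\frac{q-1}{\lambda(P_\SW)^{-1}-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:perc}]
Lemma~\ref{lemma:key} with $g=\E[f\mid\sigma]$ states that
$\Var_\rho(f)\le C_q\,\E[\Var(f\mid\sigma)]$, which is (i). For (ii), the
cluster function $h=\ind(N=1)$ satisfies $Dh\le\ind(N=2)$.
\end{proof}

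\subsection{Dual graphs}

Let $G$ be embedded as in Corollary~\ref{coro:dual}, with dual graph $G^\dag$.
For $A\subseteq E$ let $A^\dag$ consist of the dual edges that cross
$E\setminus A$. Through this bijection we regard $P^\dag_\SW$ as a chain on the
subsets of $E$, with stationary measure
$\mu^\dag(A):=\mu^{G^\dag}_{p^*,q}(A^\dag)$ and Dirichlet form
$\cE^\dag_\SW$.

\begin{proof}[Proof of Corollary~\ref{coro:dual}]
Over $\Z_2$, the cycle space of $A$ has dimension $|A|-|V|+c(A)$. The
boundaries of sets of faces that are contained in $A$ form a subspace of
dimension $c(A^\dag)-1$. By Euler's formula, the space of all boundaries has
codimension $2\mathfrak g$ in the cycle space of $G$. Hence
\[
0\;\le\;|A|-|V|+c(A)-c(A^\dag)+1\;\le\;2\mathfrak g .
\]
Since $\mu^\dag(A)/\mu(A)$ is proportional to $q^{c(A^\dag)-c(A)-|A|}$, there
is $a>0$ with $a\mu\le\mu^\dag\le aq^{2\mathfrak g}\mu$.

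Given the dual coloring, $A$ has a product law, and these laws average to
$\mu^\dag$. Lemma~\ref{lemma:key} with $g=\E_\nu[f\mid\sigma]$ yields
\[
\cE^\dag_\SW(f)\;\le\;C_q\,\E_{\mu^\dag}[\psi]
\;\le\;aq^{2\mathfrak g}C_q\,\cE_\SW(f).
\]
Moreover, $\Var_{\mu^\dag}(f)\ge a\Var_\mu(f)$. By \eqref{eq:gap},
$\lambda(P^\dag_\SW)\le q^{2\mathfrak g}C_q\,\lambda(P_\SW)$. Exchanging $G$
and $G^\dag$ gives the other inequality.
\end{proof}

\subsection{Application to the square lattice}

The Swendsen-Wang dynamics for the Potts model at inverse temperature $\beta$
performs the same two half-steps in the other order, with $p=1-e^{-\beta}$. It
therefore has the same spectral gap as $P_\SW$. Let $\lambda_L(\beta)$ be this
gap on the torus $(\Z/L\Z)^2$, which is self-dual and has genus one.
Corollary~\ref{coro:dual} gives a dynamical form of the Kramers--Wannier
duality.

\begin{corollary}
For all integers $q\ge2$ and $L\ge3$, and all $\beta,\beta^*>0$ with
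$(e^\beta-1)(e^{\beta^*}-1)=q$,
\[
(q^2C_q)^{-1}\;\le\;\lambda_L(\beta)/\lambda_L(\beta^*)\;\le\;q^2C_q .
\]
\end{corollary}

Here $\beta$ may depend on $L$. So the relaxation times at dual temperatures
have the same order however the critical point is approached.

\section{Conclusion}

We have shown that duality, and more generally the passage from colorings to
flows, changes the spectral gap of the Swendsen-Wang dynamics by a factor that
depends only on $q$. The comparison used nothing about the second algorithm
except that it writes $\mu$ as a mixture of product measures. By
Lemma~\ref{lemma:key}, any chain that draws a component of such a mixture
given $A$, and then resamples $A$ from it, has Dirichlet form at most
$C_q\,\cE_\SW$. The proofs also apply without change to edge-dependent
parameters $p_e$.

The constant $C_0$ produced by our argument is very large, while the ratios
measured in \cite{ZMED} for $q=2$ do not go much beyond two. For Dirichlet
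forms the factor $q$ itself is not quite enough. Take a triangle with $q=2$,
let $u=(1-p)/p$, and let $f$ indicate that $A$ is disconnected. Then
\[
\frac{\cE_\LC(f)}{\cE_\SW(f)}\;=\;\frac{6u^2+4u^3}{3u^2+u^3}\,
\bigl(1+O(u^2)\bigr),
\]
which exceeds two for small $u$. We do not know the best constant, nor whether
the factor $q$ suffices for the spectral gaps. It would also be interesting to
know whether total variation mixing times admit a comparison of this kind,
since inequalities between Dirichlet forms do not imply one.

\end{document}
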